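# Optimal Loss Preservation in Progressive Subnetwork Training via Scale Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining on random subnetworks of growing depth saves compute, provided the loss does not jump between stages. Panigrahi et al. (2025) bounded this jump for one transition, from $L-1$ to $L$ layers, by the average relative effect of skipping a layer. We show that normalization makes these effects cancel to first order. For smooth blocks and losses, this gives a second-order bound that contains theirs and extends to every keep probability.

We then find the optimal rates in two regimes. First, consider arbitrary weights under which activations grow linearly with depth and Jacobians grow with exponent $\gamma<1$. A fraction $\varepsilon$ of the layers can then be skipped, without rescaling, at a change in loss of order $\varepsilon\big(\log L/(L\log(2/\varepsilon))\big)^{1-\gamma}$. No choice of keep probabilities does better in the worst case. Second, for Gaussian linear networks we improve the known gap of $O(1/\sqrt L)$ to the sharp order $\log L/L$, and reduce the required width from linear to polylogarithmic in $L$. In both regimes we give conditions under which the loss strictly decreases on moving to the full model.

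## 1 Introduction

Skipping layers is a simple way to lower the cost of training a deep residual network. In RaPTr (Panigrahi et al., 2025), each step trains a random subnetwork, and the expected depth is raised in stages until it reaches the full depth $L$. Every new stage changes the objective abruptly. In experiments, however, the loss does not spike, and it even falls.

The main theorem of Panigrahi et al. (Theorem 5.3) gives a first explanation. Let $F$ be the output of the network, $F_{-\ell}$ the output without layer $\ell$, and $\Psi_\ell=\|F_{-\ell}-F\|$. For a loss $\mathcal L$ with relative Lipschitz constant $\mu$, they show

$$\Big|\frac1L\sum_{\ell=1}^L\mathcal L(F_{-\ell})-\mathcal L(F)\Big|\le\frac{\mu}{L}\sum_{\ell=1}^L\frac{\Psi_\ell}{\|F\|}.\tag{1}$$

For normalized linear networks at Gaussian initialization, their Lemma 5.4 evaluates this as $O(1/\sqrt L)$. The bound concerns one skipped layer, whereas their recommended schedule starts by skipping half of the layers. It also says nothing about the sign of the change, which they leave open. This leads to our question:

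> *How many layers can a normalized residual network skip, and what is the true size of the resulting change in loss?*

Our answer uses two properties of such networks.

- (P1) Shrinking the input and all residual branches by a common factor leaves the loss unchanged. Random skipping shrinks the branches on average, so most of its first-order effect vanishes.
- (P2) What remains is quadratic in the perturbation, and it can be propagated through the Jacobians of the full network alone.

Our contributions are as follows.

- **A second-order bound (§4.1).** Theorem 4.3 contains (1) as a special case and extends it to every RaPTr stage.
- **The minimax rate (§4.2).** We define stable networks by conditions on the full network, modelled on the measurements of Panigrahi et al. for BERT. Theorem 4.6 gives matching upper and lower bounds, from one skipped layer up to any fixed fraction of the layers.
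- **A criterion for loss decrease (§4.3).** For cross-entropy, the gap is a nonnegative divergence plus an error that vanishes with the excess risk.
- **The sharp rate for linear networks (§4.4).** Theorem 4.8 identifies the leading term of the gap. It also shows that the rate $1/\sqrt L$ cannot be improved without smoothness of the loss.

In the table, $\Theta$ refers to the worst case over the class considered.

| Setting | Bound (1) | This paper |
|---|---|---|
| Gaussian linear, one layer skipped | $O(L^{-1/2})$ at width $\Omega(L)$ | $\Theta(\log L/L)$ at width $\Omega(\log^5L)$ |
| Stable, $\Psi_\ell=O((L/\ell)^\gamma)$, one layer skipped | $O(L^{-1})$ | $\Theta(L^{\gamma-2})$ |
| Stable, constant fraction skipped, best keep probabilities | not covered | $\Theta\big((\log L/L)^{1-\gamma}\big)$ |

## 2 Progressive subnetworks and their loss gaps

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\hat y=y/\|y\|$. Norms are Euclidean or operator norms, and $\|f\|_\infty=\sup_y\|f(y)\|$. A map is *scale invariant* if $f(cy)=f(y)$ for all $c>0$. A sequence of tokens is treated as one vector.

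**Definition 2.1 (Network and subnetworks).** An *instance* consists of an input $x\in\mathbb R^d$, blocks $f_1,\dots,f_L:\mathbb R^d\to\mathbb R^d$, and a loss $\mathcal L:\mathbb R^d\to\mathbb R$, which includes the head and the label. For a mask $\zeta\in\{0,1\}^L$, set

$$y_0^\zeta=x,\qquad y_k^\zeta=y_{k-1}^\zeta+\zeta_kf_k(y_{k-1}^\zeta).$$

We write $y_k$ when no layer is skipped, and assume $y_k\ne0$. We write $y_k^\ell$ when only layer $\ell$ is skipped. Thus $F=y_L$ and $F_{-\ell}=y_L^\ell$.

**Definition 2.2 (Gaps).** A *profile* $\mathbf p\in[0,1]^L$ specifies independent masks $\zeta_k\sim\mathrm{Bernoulli}(p_k)$. The $(p,\mathcal I)$-subnetwork of RaPTr has $p_k=1$ for $k\in\mathcal I$ and $p_k=p$ otherwise. Define

$$\mathrm{gap}(\mathbf p)=\mathbb E\,\mathcal L(y_L^\zeta)-\mathcal L(F),\qquad \mathrm{gap}_1=\frac1L\sum_{\ell}\mathcal L(F_{-\ell})-\mathcal L(F).$$

A positive gap means that the loss falls on moving to the full model. The jump between two stages is the difference of their gaps. Bounds stated for one instance can be averaged over the data.

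Along the full network, we use the Jacobians and backpropagated gradients

$$D_k=Df_k(y_{k-1}),\qquad J_{j,k}=(I+D_k)\cdots(I+D_{j+1}),\qquad g_k=J_{k,L}^\top\nabla\mathcal L(F),$$

with $J_{k,k}=I$.

## 3 Illustration: What the first-order bound misses

Write points of $\mathbb R^2$ as $y=(s,t)$. Fix a scale invariant function $w$, smooth away from $0$, that equals the slope $t/s$ near the cone $0\le t\le s$. For $\gamma\in(0,1)$, take

$$x=(1,1),\qquad f_k(y)=(1,\gamma w(y)),\qquad \mathcal L=w.$$

After $n\ge1$ kept layers the state is $(n+1,G(n))$, where

$$G(n)=\prod_{i=1}^n\Big(1+\frac\gamma i\Big),\qquad (n+1)^\gamma\le G(n)\le e\,n^\gamma .$$

The loss is therefore $a(n)=G(n)/(n+1)$, and

$$\frac{a(n-1)}{a(n)}=1+\frac{1-\gamma}{n+\gamma}.\tag{2}$$

Here $\Psi_\ell=\Theta(1)$ and $\|F\|=\Theta(L)$, so (1) gives a bound of order $1/L$. By (2), the true gap is $\Theta(L^{\gamma-2})$. Skipping half of the layers moves the output by a constant fraction of its norm, yet changes the loss by only $\Theta(L^{\gamma-1})$. In both cases, the output moves almost parallel to $F$, and the loss ignores that direction.

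The next section shows that the same cancellation occurs on average when the layers are all different.

## 4 Loss preservation beyond first order

### 4.1 Second-order layer stability

We add a second-order condition to relative Lipschitzness. Both assumptions below expand only around activations of the full network.

**Assumption 4.1 (Relative smoothness of the loss).** The loss is scale invariant, and for all $\eta\in\mathbb R^d$,

$$|\mathcal L(F+\eta)-\mathcal L(F)|\le\mu\frac{\|\eta\|}{\|F\|},\qquad |\mathcal L(F+\eta)-\mathcal L(F)-\langle g_L,\eta\rangle|\le\beta\frac{\|\eta\|^2}{\|F\|^2}.$$

**Assumption 4.2 (Relative smoothness of the blocks).** For $y=y_{k-1}$, all $\eta\in\mathbb R^d$ and all $c\in(0,1]$,

$$\|f_k(c(y+\eta))-f_k(y)-D_k\eta\|\le\beta_k\frac{\|\eta\|^2}{\|y\|^2}+\nu_k\frac{1-c}{c}.$$

The number $\nu_k$ measures how far the block is from being scale invariant. Smooth attention and MLP sublayers that begin with a normalization have $\nu_k=0$. A whole Transformer layer, which applies the two in sequence, has $\nu_k=O(1/\|y_{k-1}\|)$ as long as its normalizations are nondegenerate (Lemma A.1).

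For nonnegative numbers $V_0,\dots,V_L$, put

$$\mathcal Q(V)=\beta V_L+\sum_{k=1}^L\beta_k\|g_k\|V_{k-1}.$$

**Theorem 4.3.** Let Assumptions 4.1 and 4.2 hold.

(a) For every $m\in\{0,\dots,L\}$, with $V_k=\frac1L\sum_{\ell>m}\|y_k^\ell-y_k\|^2/\|y_k\|^2$,

$$|\mathrm{gap}_1|\le\frac\mu L\sum_{\ell\le m}\frac{\Psi_\ell}{\|F\|}+\frac1L\Big(|\langle g_m,y_m\rangle|+\sum_{k>m}\nu_k\|g_k\|\Big)+\mathcal Q(V).$$

(b) For the $(p,\mathcal I)$-subnetwork with $p>0$, and $V_k=\mathbb E\|y_k^\zeta/p-y_k\|^2/\|y_k\|^2$,

$$|\mathrm{gap}(\mathbf p)|\le\frac{1-p}{p}\Big(|\langle g_0,x\rangle|+\sum_{k\in\mathcal I}\|f_k\|_\infty\|g_k\|+\sum_{k=1}^L\nu_k\|g_k\|\Big)+\mathcal Q(V).$$

Scale invariance gives $\langle g_L,F\rangle=0$, so the case $m=L$ of (a) is exactly (1). At the other end, take $m=0$ and scale invariant blocks. The $L$ first-order terms of (1) are then replaced by one term from the input. The proof is in Appendix B.

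### 4.2 Optimal rates for stable networks

Theorem 4.3, like (1), refers to the activations of subnetworks. We next give guarantees for random profiles that assume nothing about those activations.

**Definition 4.4 (Stable instance).** Let $K\ge1$ and $\gamma\in(0,1)$. An instance is *$(K,\gamma)$-stable* if:

1. Assumptions 4.1 and 4.2 hold, and $\mu,\ \beta,\ \beta_k,\ k\nu_k,\ \|x\|,\ \|f_k\|_\infty$ are all at most $K$;
2. $\|y_k\|\ge(k+1)/K$ for $0\le k\le L$;
3. $\|J_{j,k}\|\le K(k/j)^\gamma$ for $1\le j\le k\le L$.

The weights need not be random, tied or slowly varying. Condition 3 holds, for example, if $\|D_k\|\le\gamma/k$. In trained BERT-Large, Panigrahi et al. observe linear growth of activation norms and fit $\Psi_\ell$ by a power $(L/\ell)^{0.12}$. Condition 2 is their first observation, and condition 3 is an operator-norm version of the second.

**Corollary 4.5.** Suppose an instance is $(K,\gamma)$-stable and $\Psi_\ell\le KL^\gamma$ for $\ell\le\lceil4K^6/(1-\gamma)\rceil$. Then

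$$|\mathrm{gap}_1|\le C(K,\gamma)\,L^{\gamma-2}.$$

The instance of §3 attains this order.

To skip many layers, we lower the keep probability gradually over the first few. Given $m\in\mathbb N$ and $\theta>0$, the *ramp* with drop rate $\varepsilon$ is the profile

$$p_k=1\quad(k\le m),\qquad p_k=\max\{1-\varepsilon,(1+\theta)^{-i}\}\quad(2^{i-1}m<k\le2^im,\ i\ge1).$$

For $\varepsilon\le\theta/(1+\theta)$, this is the ordinary $(1-\varepsilon,[m])$-subnetwork. Define

$$\mathcal R(\varepsilon)=\varepsilon\left(\frac{\log L}{L\log(2/\varepsilon)}\right)^{1-\gamma}.$$

**Theorem 4.6 (Minimax loss gap).** Fix $K\ge1$ and $\gamma,p_*\in(0,1)$. Let $L\ge2$ and $1/L\le\varepsilon\le1-p_*$.

(a) There are $\theta,C_0,C>0$, depending only on $K,\gamma,p_*$, such that the ramp with $m=\lceil C_0\log L/\log(2/\varepsilon)\rceil$ satisfies

$$|\mathrm{gap}(\mathbf p)|\le C\,\mathcal R(\varepsilon)$$

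on every $(K,\gamma)$-stable instance, in every dimension.

For the remaining parts, let $K$ exceed an absolute constant $K_0$.

(b) For every profile with $\sum_k(1-p_k)\ge\varepsilon L/2$, some $(K,\gamma)$-stable instance has

$$\mathrm{gap}(\mathbf p)\ge c(\gamma)\,\mathcal R(\varepsilon),\qquad c(\gamma)>0.$$

(c) For $p\le1/2$ and $1\le m\le L/2$, the $(p,[m])$-subnetwork has gap at least $1/2$ on some $(K,\gamma)$-stable instance.

The ramp equals $1-\varepsilon$ after $O(\log L)$ layers. For large $L$ it is therefore one of the profiles in (b), and $\mathcal R(\varepsilon)$ is the minimax rate, logarithms included. Part (c) shows that the ramp cannot be replaced by a single large step.

Since $\mathcal R$ is increasing, a transition between ramps with drop rates $\varepsilon'\le\varepsilon$ changes the loss by at most $2C\mathcal R(\varepsilon)$. In particular, a schedule can start at half depth and still have jumps that vanish as $L$ grows. The proofs are in Appendix C.

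### 4.3 Loss decrease at the transition

Let the loss be cross-entropy. Write $\pi^*$ for the true label distribution given the input, $\pi$ for the prediction of the full model, and $\pi^\zeta$ for that of the subnetwork. Averaging over inputs and masks, define the excess risk and the disagreement by

$$\mathcal E=\mathbb E\,\mathrm{KL}(\pi^*\|\pi),\qquad \mathcal D=\mathbb E\,\mathrm{KL}(\pi\|\pi^\zeta).$$

**Corollary 4.7.** Suppose that, for almost every input, the instance with any one logit in place of $\mathcal L$ is $(K,\gamma)$-stable. For the ramp of Theorem 4.6, the population gap satisfies

$$\big|\mathbb E\,\mathrm{gap}(\mathbf p)-\mathcal D\big|\le C\sqrt{2\mathcal E}\;\mathcal R(\varepsilon).$$

Hence moving to the full model strictly lowers the loss whenever $\mathcal D>C\sqrt{2\mathcal E}\,\mathcal R(\varepsilon)$.

*Proof.* Let $z$ and $z^\zeta$ be the logit vectors. Averaged over the label, the difference of the two cross-entropies is

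$$\mathrm{KL}(\pi\|\pi^\zeta)+\langle\pi-\pi^*,z^\zeta-z\rangle.$$

Theorem 4.6(a), applied to each logit, gives $\|\mathbb E_\zeta z^\zeta-z\|_\infty\le C\mathcal R(\varepsilon)$. The inequalities of Pinsker and Jensen give $\mathbb E\|\pi-\pi^*\|_1\le\sqrt{2\mathcal E}$. ∎

### 4.4 Illustrative example: linear networks

We now take the model of Lemma 5.4(a) of Panigrahi et al. The input is a unit vector and $f_k(y)=W_k\hat y$, where all entries of all $W_k$ are independent $\mathcal N(0,1/d)$. Activations grow only like $\sqrt k$, so this case needs a separate argument, given in Appendix D.

**Theorem 4.8.** There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $L\ge C$ and $d\ge C\log^5(L/\delta)$. With probability at least $1-\delta$,

$$\sum_\ell\|\hat F_{-\ell}-\hat F\|^2=\log L+O(1),\qquad \Big\|\frac1L\sum_\ell\hat F_{-\ell}-\Big(1-\frac{\log L}{2L}\Big)\hat F\Big\|\le\frac{C\sqrt{\log L}}{L}.\tag{3}$$

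On the same event the following hold, even if the loss depends on the weights.

(a) Every loss satisfying Assumption 4.1 has

$$|\mathrm{gap}_1|\le C\,\frac{\mu\sqrt{\log L}+\beta\log L}{L}.$$

(b) For $\mathcal L(y)=\|\hat y-b\|^2$ with $\|b\|=1$,

$$\mathrm{gap}_1=\frac{\langle\hat F,b\rangle\log L+O(\sqrt{\log L})}{L}.$$

(c) For cross-entropy with logits $\langle b_i,\hat y\rangle$ and label $j$, we have $\mathrm{gap}_1>0$ whenever

$$\langle b_j-b_i,\hat F\rangle>\frac{C\|b_j-b_i\|}{\sqrt{\log L}}\qquad\text{for all }i\ne j.$$

(d) The loss $\mathcal L(y)=\|\hat y-\hat F\|$, which is relatively Lipschitz but not smooth, has $\mathrm{gap}_1=(2+o(1))/\sqrt L$.

Part (b) shows that the order $\log L/L$ is attained. By (c), the full model beats the average subnetwork on any example that it classifies with a modest margin. For a finite input set $S$, a union bound shows that width $C\log^5(L|S|/\delta)$ suffices. The earlier requirement was $\Omega(|S|L\log(1/\delta))$.

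## 5 Related works

**Stochastic depth.** Random layer skipping is due to Huang et al. (2016). Keep probabilities that decrease with depth appear there and in Zhang and He (2020), and Elhoushi et al. (2026) compare depth and time schedules for language models. Our ramp is a profile of this kind, chosen to attain the minimax rate. The problem of stage transitions, the quantities $\Psi_\ell$ and the linear example all come from Panigrahi et al. (2025).

**Theory of random masking.** Second-order expansions of dropout go back at least to Wager et al. (2013), who also separate a nonnegative penalty from the loss as we do in Corollary 4.7. Hayou and Ayed (2021) derive a second-order approximation for stochastic depth. Their reference model has its branches multiplied by the keep probabilities, while ours is the unchanged full model.

Álvarez-López and Hernández (2025) prove an $O(h)$ weak error for dropout in neural ODEs with masks resampled at intervals of length $h$. Maass and Chizat (2026) show that training with stochastic depth stays within $O(L^{-1/2})$ of training with masked gradients, when branches are scaled by $1/L$. Both results use masks rescaled to be unbiased and steps that are uniformly small. Here the masks are biased and early layers have effects of order one. Theorem 4.6(b) shows that a $1/L$ rate is then impossible at constant drop rate.

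**Scale invariance.** Orthogonality of the gradient to a scale direction is a standard tool for normalized networks (Arora et al., 2019). Rushing and Nanda (2024) observe that the final normalization offsets part of the effect of an ablation. Our stopping argument in Appendix C follows the pattern of lock-in estimates in stochastic approximation (Borkar, 2002).

## 6 Limitations, Conclusion and Future Work

Normalization removes most of the first-order effect of skipping layers. This strengthens the stage transition theorem for RaPTr, extends it to any fixed fraction of skipped layers, and gives optimal rates in two regimes.

The paper contains no experiments. We have not measured the Jacobian condition in Definition 4.4, and we do not prove that training produces it. Our constants are too large to give numerical guarantees at depth 24. The minimax lower bound concerns independent masks chosen without knowledge of the weights. The results on loss decrease are sufficient conditions, and deriving them from the training dynamics remains open.

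## A Useful lemmas

Call a map $\varphi$ *regular at $y$*, with constants $B$ and $r\in(0,1]$, if it is scale invariant, $\|\varphi\|_\infty\le B$, and its first two derivatives are bounded by $B/\|y\|$ and $B/\|y\|^2$ on the ball of radius $r\|y\|$ about $y$.

**Lemma A.1.**

(i) A map regular at $y$ satisfies both inequalities of Assumption 4.1 at $y$, with constants $3B/r^2$. As a block, it satisfies Assumption 4.2 with $\nu_k=0$.

(ii) Let $a$ be regular at $y$, and let $\varphi$ be regular at $y'=y+a(y)$. Suppose $B$, $1/r$, $1/\|y\|$ and $\|y\|/\|y'\|$ are $O(1)$. Then $f(z)=a(z)+\varphi(z+a(z))$ satisfies Assumption 4.2 at $y$, with $\beta_k=O(1)$ and $\nu_k=O(1/\|y\|)$.

*Proof.* Let $s=\|\eta\|/\|y\|$.

(i) If $s\le r$, use Taylor's theorem. Otherwise the increment is at most $2B\le2Bs/r$, and the remainder is at most $2B+Bs\le3Bs^2/r^2$.

(ii) Put $z=y+\eta$ and $t=(1-c)/(c\|y\|)$. By scale invariance, $f(cz)=a(z)+\varphi(y'+\eta')$, where

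$$\eta'=\eta+a(z)-a(y)+\tfrac{1-c}{c}\,a(z).$$

Part (i) for $a$ gives

$$\frac{\|\eta'\|}{\|y'\|}=O(s+t),\qquad \frac{\|\eta'-(I+Da(y))\eta\|}{\|y'\|}=O(s^2+t).$$

Part (i) for $\varphi$ bounds its Taylor remainder by $O(\min\{s+t,(s+t)^2\})=O(s^2+t)$. The total remainder is therefore $O(s^2+t)$. ∎

**Lemma A.2.** Under Assumptions 4.1 and 4.2,

$$\langle g_L,F\rangle=0,\qquad\|g_L\|\le\frac{\mu}{\|F\|},\qquad\|D_ky_{k-1}\|\le\nu_k,\qquad\sup_z|\mathcal L(z)-\mathcal L(F)|\le\mu .$$

Moreover, for every $m$,

$$\sum_{k>m}\langle g_k,f_k(y_{k-1})\rangle=-\langle g_m,y_m\rangle+\sum_{k>m}\langle g_k,D_ky_{k-1}\rangle.\tag{4}$$

*Proof.* For the first claim, differentiate $\mathcal L(cF)$ at $c=1$. The second follows from the Lipschitz bound. For the third, take $\eta=0$ in Assumption 4.2, divide by $1-c$ and let $c\to1$. For the fourth, apply the Lipschitz bound with $\eta=cz-F$ and let $c\to0$.

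Since $g_{k-1}=(I+D_k)^\top g_k$,

$$\langle g_k,y_k\rangle-\langle g_{k-1},y_{k-1}\rangle=\langle g_k,f_k(y_{k-1})-D_ky_{k-1}\rangle.$$

Summing over $k>m$ gives (4). ∎

We also use variation of constants. If $\Delta_k=(I+D_k)\Delta_{k-1}+U_k$ for all $k>i$, then

$$\Delta_k=J_{i,k}\Delta_i+\sum_{j=i+1}^kJ_{j,k}U_j.\tag{5}$$

**Lemma A.3 (Pinelis, 1994, Theorem 3.4).** Let $N$ be a sum of martingale differences in a Euclidean space. Suppose that, almost surely, each difference has norm at most $a$ and the conditional second moments sum to at most $v$. Then, for $r>0$ and $u=ra/v$,

$$\Pr(\|N\|\ge r)\le2\exp\Big(-\frac v{a^2}\big[(1+u)\log(1+u)-u\big]\Big)\le2\exp\Big(-\frac r{2a}\log(1+u)\Big).$$

The second inequality follows from $\log(1+u)\ge2u/(2+u)$.

## B Proof of Theorem 4.3

**Part (a).** For $\ell\le m$, use the Lipschitz bound. For $\ell>m$, put $\Delta_k^\ell=y_k^\ell-y_k$. Then $\Delta_\ell^\ell=-f_\ell(y_{\ell-1})$. For $k>\ell$, Assumption 4.2 with $c=1$ gives

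$$\Delta_k^\ell=(I+D_k)\Delta_{k-1}^\ell+R_k^\ell,\qquad\|R_k^\ell\|\le\beta_k\frac{\|\Delta_{k-1}^\ell\|^2}{\|y_{k-1}\|^2}.\tag{6}$$

By (5) and Assumption 4.1,

$$\big|\mathcal L(F_{-\ell})-\mathcal L(F)+\langle g_\ell,f_\ell(y_{\ell-1})\rangle\big|\le\beta\frac{\|\Delta_L^\ell\|^2}{\|F\|^2}+\sum_{k>\ell}\|g_k\|\,\|R_k^\ell\|.$$

Sum over $\ell>m$ and divide by $L$. The right side is then at most $\mathcal Q(V)$. Bound the sum of the inner products by (4) and $\|D_ky_{k-1}\|\le\nu_k$.

**Part (b).** Put $\Delta_k=y_k^\zeta/p-y_k$. Then $\Delta_0=\frac{1-p}{p}x$. Assumption 4.2 with $c=p$ gives

$$\Delta_k=(I+D_k)\Delta_{k-1}+\Big(\frac{\zeta_k}{p}-1\Big)f_k(y_{k-1}^\zeta)+R_k,\qquad \mathbb E\|R_k\|\le\beta_kV_{k-1}+\nu_k\frac{1-p}{p}.$$

For $k\notin\mathcal I$, the middle term has mean zero by independence. For $k\in\mathcal I$, its norm is at most $\frac{1-p}{p}\|f_k\|_\infty$.

Scale invariance gives $\mathcal L(y_L^\zeta)=\mathcal L(F+\Delta_L)$, so

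$$|\mathrm{gap}(\mathbf p)|\le|\langle g_L,\mathbb E\Delta_L\rangle|+\beta V_L.$$

Expanding $\mathbb E\Delta_L$ by (5) finishes the proof. ∎

## C Proofs for stable networks

Fix an exponent $\kappa$ with

$$\max\{\gamma,\tfrac12\}<\kappa<\tfrac{1+\gamma}{2}.$$

In C.1 and C.2, the constants $c,C>0$ depend only on $K,\gamma$ and, in C.2, on $p_*$. We will use $\|y_{k-1}\|\le Kk$ and $\sum_{j\le k}(k/j)^\gamma\le k/(1-\gamma)$.

### C.1 Proof of Corollary 4.5

Let $m=\min\{L,\lceil4K^6/(1-\gamma)\rceil\}$. We claim that $\|\Delta_k^\ell\|\le2K^2(k/\ell)^\gamma$ for $m<\ell\le k$. If this holds at all earlier depths, then (5) and (6) give

$$\|\Delta_k^\ell\|\le K^2\Big(\frac k\ell\Big)^\gamma+\sum_{j=\ell+1}^kK\Big(\frac kj\Big)^\gamma\frac{4K^7(j/\ell)^{2\gamma}}{j^2}\le K^2\Big(\frac k\ell\Big)^\gamma\Big(1+\frac{4K^6}{(1-\gamma)\ell}\Big).$$

This proves the claim by induction.

Apply Theorem 4.3(a) with this $m$. We have $V_0=0$, and for $k\ge1$,

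$$V_k\le\frac{C}{Lk^2}\sum_{\ell\le k}\Big(\frac k\ell\Big)^{2\kappa}\le\frac{Ck^{2\kappa-2}}{L},\qquad\|g_k\|\le CL^{\gamma-1}k^{-\gamma}.$$

Since $2\kappa<1+\gamma$, it follows that $\mathcal Q(V)\le CL^{\gamma-2}$. The other terms have the same bound, because $m\le C$ and $\sum_kk^{-1-\gamma}<\infty$. Stability of the instance in §3 is checked in C.3. ∎

### C.2 Proof of Theorem 4.6(a)

Set

$$\rho=\frac{\kappa-\gamma}{8K^4},\qquad\theta=\frac{\rho\,(1-2^{\gamma-1})}{16K^2}.$$

Since $\varepsilon\ge1/L$, we have $\log L/\log(2/\varepsilon)\ge1/2$. Hence $m\ge C_0/2$, and it suffices to prove

$$|\mathrm{gap}(\mathbf p)|\le C\varepsilon(m/L)^{1-\gamma}.$$

We may assume $m<L$, since otherwise the gap is zero.

**Step 1: decomposition.** Put $z_k=y_k^\zeta/p_k$ and $\Delta_k=z_k-y_k$, with $p_0=1$. Then $\Delta_k=0$ for $k\le m$. Let $b_k=p_{k-1}/p_k-1$ and $\xi_k=\zeta_k/p_k-1$. For $k>m$,

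$$\Delta_k=(I+D_k)\Delta_{k-1}+b_kz_{k-1}+\xi_kf_k(y_{k-1}^\zeta)+R_k,$$

where Assumption 4.2 with $c=p_{k-1}$ gives

$$\|R_k\|\le\frac{K^3\|\Delta_{k-1}\|^2}{k^2}+\frac{K\varepsilon}{p_*k}.\tag{7}$$

Let $\tau$ be the first $k$ with $\|\Delta_k\|>\rho k$, or $\infty$ if there is none. The indicator $\chi_j=\mathbf 1\{\tau\ge j\}$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. With sums over $m<j\le k$, define

$$B_k=\sum_j\chi_jb_jJ_{j,k}z_{j-1},\qquad N_k=\sum_j\chi_j\xi_jJ_{j,k}f_j(y_{j-1}^\zeta),\qquad Q_k=\sum_j\chi_jJ_{j,k}R_j.$$

By (5), $\Delta_k=B_k+N_k+Q_k$ whenever $k\le\tau$.

**Step 2: deterministic bounds.** The coefficient $b_j$ is at most $\min\{\theta,\varepsilon/p_*\}$. It vanishes unless $j=2^im+1$ with $0\le i<\lceil\log(1/p_*)/\log(1+\theta)\rceil$. Also $\chi_j\|z_{j-1}\|\le2Kj$. Summing a geometric series gives

$$\|B_k\|\le2K^2k^\gamma\sum_{j\le k}b_jj^{1-\gamma}\le\min\Big\{\frac{\rho k}{4},\ C\varepsilon m\Big(\frac km\Big)^\gamma\Big\}.\tag{8}$$

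By (7), once $C_0$ is large enough,

$$\|Q_k\|\le\frac{k}{1-\gamma}\Big(K^4\rho^2+\frac{K^2}{p_*m}\Big)\le\frac{\rho k}{4}.\tag{9}$$

**Step 3: the subnetwork rarely leaves the neighbourhood.** By (8) and (9), $\tau=k$ forces $\|N_k\|>\rho k/2$. For fixed $k$, the vector $N_k$ is a sum of martingale differences. Since $|\xi_j|\le1/p_*$ and $\mathbb E\xi_j^2\le\varepsilon/p_*$, Lemma A.3 applies with

$$a=\frac{K^2}{p_*}\Big(\frac km\Big)^\gamma,\qquad v=\frac{a\varepsilon K^2k}{1-\gamma},\qquad r=\frac{\rho k}{2}.$$

Here $r/a\ge cm$ and $ra/v\ge c/\varepsilon$. For $c\le1$ we have $\log(1+c/\varepsilon)\ge\frac c2\log(2/\varepsilon)$. A union bound over $k$ therefore gives, for $C_0$ large enough,

$$\Pr(\tau\le L)\le2L\exp\big(-cm\log(2/\varepsilon)\big)\le L^{-2}.\tag{10}$$

**Step 4: second moments.** Let $H_k=(\mathbb E\|\Delta_k\|^2\mathbf 1\{\tau>k\})^{1/2}$. Orthogonality of martingale differences gives

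$$\mathbb E\|N_k\|^2\le C\varepsilon\sum_{j>m}(k/j)^{2\kappa}\le C\varepsilon m(k/m)^{2\kappa}.$$

The second term of (7) contributes at most $C\varepsilon(k/m)^\gamma$ to $\|Q_k\|$. For its first term, use $\chi_j\|\Delta_{j-1}\|^2\le\rho j\,\chi_j\|\Delta_{j-1}\|$. Together with (8) and Minkowski's inequality, this gives

$$H_k\le C_1\sqrt\varepsilon\,m\Big(\frac km\Big)^\kappa+K^4\rho\sum_{j=m+1}^k\Big(\frac kj\Big)^\gamma\frac{H_{j-1}}{j}.$$

We have $\sum_{j\le k}j^{\kappa-\gamma-1}\le k^{\kappa-\gamma}/(\kappa-\gamma)$ and $K^4\rho/(\kappa-\gamma)=1/8$. Induction on $k$ yields

$$H_k\le2C_1\sqrt\varepsilon\,m(k/m)^\kappa.\tag{11}$$

**Step 5: the mean.** Insert (11) into (7). Since $2\kappa<1+\gamma$,

$$\mathbb E\|Q_L\|\le C\varepsilon L^\gamma\sum_{j>m}\big(m^{2-2\kappa}j^{2\kappa-2-\gamma}+j^{-1-\gamma}\big)\le C\varepsilon L^\gamma m^{1-\gamma}.$$

By (8), $\|B_L\|$ has the same bound. Also $\mathbb EN_L=0$ and $\|N_L\|\le CL$ always. Hence

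$$\|\mathbb E\,\Delta_L\mathbf 1\{\tau>L\}\|\le C\varepsilon L^\gamma m^{1-\gamma}+CL\Pr(\tau\le L).$$

On $\{\tau>L\}$, expand $\mathcal L(y_L^\zeta)=\mathcal L(F+\Delta_L)$ by Assumption 4.1. On the complement, the loss changes by at most $\mu$, by Lemma A.2. Thus

$$|\mathrm{gap}(\mathbf p)|\le C\varepsilon(m/L)^{1-\gamma}+C\varepsilon(m/L)^{2-2\kappa}+CL^{-2}.$$

The first term dominates the others, because $2-2\kappa>1-\gamma$ and $\varepsilon\ge1/L$. ∎

### C.3 Proof of Theorem 4.6(b) and (c)

We use two instances in $\mathbb R^2$, both with input $x=(1,0)$. Each depends on an integer $n\le L$ and a set $S\subseteq[n]$ with $|S|\ge n/2$.

**Instance I.** With $w$ as in §3, take $\mathcal L=w$ and

$$f_k=(1,\mathbf 1\{k\in S\})\quad(k\le n),\qquad f_k=(1,\gamma w)\quad(k>n).$$

**Instance II.** Fix a scale invariant $\phi:\mathbb R^2\to[0,1]$, smooth away from $0$, that equals $1$ near the ray through $(1,1)$ and vanishes on the cone $0\le t\le2s/3$. Take $\mathcal L=1-\phi$ and

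$$f_k=\Big(1,\frac{n+1}{|S|}\mathbf 1\{k\in S\}\Big)\quad(k\le n),\qquad f_k=(1,\phi)\quad(k>n).$$

**Stability.** In both instances, condition 1 of Definition 4.4 holds with an absolute constant, by Lemma A.1(i) and $(n+1)/|S|\le4$. Condition 2 holds because the first coordinate of $y_k$ is $k+1$.

In Instance II, $y_k=(k+1,k+1)$ for $k\ge n$. So every $D_k$ is zero, and $\mathcal L(F)=0$.

In Instance I, all states lie in the cone $0\le t\le s$. We have $D_k=0$ for $k\le n$, and for $k>n$,

$$I+D_k=\begin{pmatrix}1&0\\-\gamma w(y_{k-1})/k&1+\gamma/k\end{pmatrix}.$$

By induction, $J_{j,k}$ has rows $(1,0)$ and $(-A',A)$, with $1\le A\le(k/j)^\gamma$ and $0\le A'\le A-1$. Hence $\|J_{j,k}\|\le2(k/j)^\gamma$. The same computation covers the instance of §3.

**Proof of (b).** Put

$$\lambda=\frac{(1-\gamma)\varepsilon}{16},\qquad n=1+\Big\lfloor\frac{(1-\gamma)\log L}{2\log(1/\lambda)}\Big\rfloor .$$

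Then $c(\gamma)\log L/\log(2/\varepsilon)\le n\le1+\frac12\log L\le\sqrt L$. So it suffices to find a gap of at least $c(\gamma)\,\varepsilon(n/L)^{1-\gamma}$.

*Case 1: at least $n/2$ indices $k\le n$ have $1-p_k>\lambda$.* Let $S$ be the set of these indices, and use Instance II. With probability at least $\lambda^n$, all of $S$ is skipped. The second coordinate then stays $0$, and the loss is $1$. Since the loss is nonnegative,

$$\mathrm{gap}(\mathbf p)\ge\lambda^n\ge\lambda L^{-(1-\gamma)/2}\ge\lambda(n/L)^{1-\gamma}.$$

*Case 2: otherwise.* Let $S=\{k\le n:1-p_k\le\lambda\}$, and use Instance I. Let $M_k$ be the number of kept layers among the first $k$, and let $Y$ be the fraction of $S$ that is skipped. Beyond depth $n$, the $i$-th kept layer of the network multiplies the second coordinate by $1+\gamma/i$. Hence, with $G(0)=1$,

$$\mathcal L(y_L^\zeta)=\frac{(1-Y)|S|\,a(M_L)}{G(M_n)},\qquad\mathcal L(F)=\frac{|S|\,a(L)}{G(n)}\ge c\Big(\frac nL\Big)^{1-\gamma}.$$

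Let $X=(1-\gamma)(L-M_L)/(L+1)\in[0,1]$. By (2), $a(M_L)\ge(1+X)\,a(L)$. Since $G(M_n)\le G(n)$,

$$\frac{\mathcal L(y_L^\zeta)}{\mathcal L(F)}\ge(1-Y)(1+X)\ge1+X-2Y.$$

We have $\mathbb EX\ge(1-\gamma)\varepsilon/4=4\lambda$ and $\mathbb EY\le\lambda$. Therefore $\mathrm{gap}(\mathbf p)\ge2\lambda\,\mathcal L(F)$, as required.

**Proof of (c).** Use Instance II with $n=2m$ and $S=\{m+1,\dots,2m\}$. With probability at least $1/2$, at most $m/2$ layers of $S$ are kept. The slope at depth $n$ is then at most

$$\frac{m+1/2}{3m/2+1}\le\frac23.$$

From there on $\phi=0$, so the loss is $1$. ∎

## D Proofs for linear networks

In this appendix all constants are absolute.

### D.1 A concentration lemma

A *Gaussian sum* is a process $X_k=\alpha x+\sum_{j\le k}W_jh_j$, where $\alpha$ is a constant and $h_j$ is a function of $W_1,\dots,W_{j-1}$. For two such sums, define the bracket

$$[X,X']_k=\alpha\alpha'+\sum_{j\le k}\langle h_j,h_j'\rangle,\qquad[X]_k=[X,X]_k .$$

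**Lemma D.1.** Let $X,X'$ be Gaussian sums whose coefficients $\alpha,\alpha',h_j,h_j'$ all have norm at most $2L$, and let $\omega\in(0,1)$. With probability at least $1-C(\log L)^2e^{-cd\omega^2}$,

$$\big|\langle X_k,X_k'\rangle-[X,X']_k\big|\le\omega\sqrt{[X]_k[X']_k}$$

for every $k\le L$ with $[X]_k\ge1$ and $[X']_k\ge1$.

*Proof.* We use a discrete form of the classical time change of a martingale to Brownian motion. Let $U$ be any Gaussian sum with $[U]_0\le4$. Replace $h_j$ by $0$ from the first $j$ with $[U]_j>4$ onwards. This decision depends only on the earlier matrices. Then append one step with a fresh Gaussian matrix, so that the final bracket is exactly $4$. Call the result $\tilde U$.

Given the past, $W_jh_j\sim\mathcal N(0,\|h_j\|^2I/d)$. So for each fixed vector $b$, the process

$$\exp\big(\mathrm i\langle b,\tilde U_k\rangle+\|b\|^2[\tilde U]_k/(2d)\big)$$

is a bounded martingale. Because the final bracket is deterministic, $\tilde U_{L+1}\sim\mathcal N(\alpha x,(4-\alpha^2)I/d)$.

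The process $M_k=\|\tilde U_k\|^2-[\tilde U]_k$ is also a martingale. Its final value is a centred Gaussian squared norm, so $\mathbb Ee^{\lambda M_{L+1}}\le e^{C\lambda^2/d}$ for $|\lambda|\le cd$. Doob's inequality gives

$$\Pr\big(\max_k|M_k|>\omega/2\big)\le2e^{-cd\omega^2}.$$

Apply this to those sums $U=X/A\pm X'/A'$ with $[U]_0\le4$, where $A,A'$ range over the powers of two in $[1,8L^2]$. Given $k$, choose $A$ with $\sqrt{[X]_k}\le A\le2\sqrt{[X]_k}$, and choose $A'$ likewise. Both sums have $[U]_k\le4$, so $\tilde U_k=U_k$. Polarization gives

$$|\langle X_k,X_k'\rangle-[X,X']_k|\le\frac{\omega AA'}{4}\le\omega\sqrt{[X]_k[X']_k}.\qquad∎$$

### D.2 Proof of Theorem 4.8

All states are nonzero almost surely. Write

$$r_k=\|y_k\|,\quad r_k^\ell=\|y_k^\ell\|,\quad\Delta_k^\ell=y_k^\ell-y_k,\quad v_k^\ell=\hat y_k^\ell-\hat y_k,$$

$$S_k=\sum_{\ell\le k}v_k^\ell,\qquad q_k=\frac12\sum_{\ell\le k}\|v_k^\ell\|^2,\qquad Z_k=y_k+\sum_{\ell\le k}\Delta_k^\ell .$$

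The normalized states are unit vectors, so $\langle S_k,\hat y_k\rangle=-q_k$. In $Z$, the increment of $y$ cancels against the newly skipped layer. This leaves

$$Z_0=x,\qquad Z_{k+1}=Z_k+W_{k+1}S_k.$$

Thus $y$, $y^\ell$, $\Delta^\ell$ and $Z$ are Gaussian sums with coefficients of norm at most $2L$.

Take $\omega=(\log L)^{-2}$. By the assumption on $d$, Lemma D.1 holds for all pairs of these sums with probability at least $1-\delta$. We work on this event, and the rest of the proof is deterministic.

**Step 1: one skipped layer.** Let $1\le\ell\le k$. Since $[y]_k=k+1$ and $[y^\ell]_k=k$,

$$r_k^2=(1+O(\omega))(k+1),\qquad(r_k^\ell)^2=(1+O(\omega))k.$$

Put $t_k=[\Delta^\ell]_k$. Then $t_\ell=1$ and $t_{k+1}=t_k+\|v_k^\ell\|^2$, so $1\le t_k\le4k$. Bilinearity gives $2[y,\Delta^\ell]_k+t_k=-1$. Hence

$$(r_k^\ell)^2-r_k^2=2\langle y_k,\Delta_k^\ell\rangle+\|\Delta_k^\ell\|^2=-1+O(\omega\sqrt{kt_k}),$$

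and therefore

$$|r_k^\ell-r_k|=O(k^{-1/2}+\omega\sqrt{t_k}).\tag{12}$$

Now use the identity $r_kr_k^\ell\|v_k^\ell\|^2=\|\Delta_k^\ell\|^2-(r_k^\ell-r_k)^2$. It yields

$$\|v_k^\ell\|^2=\frac{t_k}{k}\big(1+O(\omega+1/k)\big).$$

The logarithm is $1$-Lipschitz on $[1,\infty)$, so

$$\log(t_{k+1}/t_k)=\log(1+1/k)+O(\omega/k+1/k^2).$$

Summing gives $t_k=(k/\ell)\exp O(1/\log L+1/\ell)$. Consequently,

$$\|v_k^\ell\|^2=\frac1\ell\Big(1+O\Big(\frac1{\log L}+\frac1\ell\Big)\Big),\qquad q_k=\frac12\log(k+1)+O(1).\tag{13}$$

This proves the first statement in (3).

**Step 2: cancellation across layers.** Let $P_k$ be the projection orthogonal to $y_k$. We show that $\|P_LS_L\|=O(\sqrt{\log L})$.

Since $P_k\Delta_k^\ell=r_k^\ell P_kv_k^\ell$,

$$P_kS_k=\frac{P_kZ_k}{r_k}-\sum_{\ell\le k}\Big(\frac{r_k^\ell}{r_k}-1\Big)P_kv_k^\ell .\tag{14}$$

Put $\epsilon_k=(k+1)^{-1/2}+1/\log L$. By (12) and (13), the last sum has norm at most

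$$C\sum_{\ell\le k}\Big(\frac1k+\frac{\omega}{\sqrt\ell}\Big)\frac1{\sqrt\ell}\le C\epsilon_k.$$

Define

$$a_k=\frac{[Z,y]_k}{k+1},\qquad\sigma_k^2=\frac{[Z]_k}{k+1}-a_k^2 .$$

Cauchy–Schwarz for the bracket shows $\sigma_k^2\ge0$. Since $[Z,y]_k=1-\sum_{j<k}q_j$, (13) gives $a_k=-\frac12\log(k+1)+O(1)$. In particular,

$$a_k+q_k=O(1),\qquad\omega a_k^2=O(1).$$

Lemma D.1 now gives

$$\frac{\|P_kZ_k\|^2}{r_k^2}=\frac{\|Z_k\|^2}{r_k^2}-\frac{\langle Z_k,y_k\rangle^2}{r_k^4}=\sigma_k^2+O\big(\omega(\sigma_k^2+a_k^2)\big)\le(1+C\omega)\sigma_k^2+C.$$

Combine this with (14) and the inequality $(u+\epsilon)^2\le(1+\epsilon)u^2+\epsilon+\epsilon^2$. As $\omega\le\epsilon_k$, we obtain

$$\|P_kS_k\|^2\le(1+C\epsilon_k)\sigma_k^2+C.\tag{15}$$

The brackets evolve by

$$[Z]_{k+1}=[Z]_k+\|P_kS_k\|^2+q_k^2,\qquad[Z,y]_{k+1}=[Z,y]_k-q_k.$$

Substituting these into the definition of $\sigma_{k+1}^2$ gives the exact recursion

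$$(k+2)\sigma_{k+1}^2=(k+1)\sigma_k^2+\|P_kS_k\|^2+\frac{k+1}{k+2}(a_k+q_k)^2 .$$

By (15),

$$\sigma_{k+1}^2\le\Big(1+\frac{C\epsilon_k}{k+2}\Big)\sigma_k^2+\frac{C}{k+2}.$$

We have $\sigma_0=0$ and $\sum_{k<L}\epsilon_k/(k+2)=O(1)$, so $\sigma_L^2=O(\log L)$. Then (15) gives $\|P_LS_L\|=O(\sqrt{\log L})$. Finally,

$$S_L=-q_L\hat F+P_LS_L,\tag{16}$$

which together with (13) proves the second statement in (3).

**Step 3: the four losses.**

(a) Scale invariance gives $\mathcal L(F_{-\ell})=\mathcal L(F+\|F\|v_L^\ell)$. Apply Assumption 4.1 and sum over $\ell$. Since $\langle g_L,F\rangle=0$,

$$L\,|\mathrm{gap}_1|\le\mu\|P_LS_L\|+2\beta q_L.$$

(b) Here $\mathcal L(y)=2-2\langle\hat y,b\rangle$, so $L\,\mathrm{gap}_1=-2\langle S_L,b\rangle$. Apply (13) and (16).

(c) Cross-entropy is a convex function of $\hat y$. Its gradient at $\hat F$ is $-\sum_{i\ne j}\pi_i(b_j-b_i)$, where $\pi_i>0$ are the softmax probabilities. By convexity and (16),

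$$L\,\mathrm{gap}_1\ge\sum_{i\ne j}\pi_i\Big(q_L\langle b_j-b_i,\hat F\rangle-\|P_LS_L\|\,\|b_j-b_i\|\Big).$$

Since $\|P_LS_L\|/q_L=O(1/\sqrt{\log L})$, the margin condition makes every term positive.

(d) The loss is relatively Lipschitz with $\mu=2$, because $\|\hat y-\hat z\|\le2\|y-z\|/\|z\|$. By (13),

$$\mathrm{gap}_1=\frac1L\sum_{\ell\le L}\|v_L^\ell\|=\frac{2+o(1)}{\sqrt L}.\qquad∎$$
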